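# Minimal Order of Continuous Observers for Inertial Navigation Using Landmark Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We determine how many states an observer without resets needs in order to estimate globally the attitude, position and velocity of a rigid body from inertial and landmark measurements. The observer may evolve on any manifold, and its estimate is a continuous function of its state alone. Measurements are noise-free, and a bound on the angular speed is known. Let $n$ be 9 without sensor biases, 12 with a constant gyro bias, and 15 with constant gyro and accelerometer biases. The least order is $n$ for uniform convergence on one prescribed bounded range, $n+1$ for uniform convergence on each bounded range, and $n+2$ for uniform global exponential convergence. The resets in the nine-state hybrid observer of Wang and Tayebi therefore save exactly two states. The main step is a topological lower bound on the size of transients.

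## I. INTRODUCTION

The attitude, position and velocity of a vehicle can be estimated from an inertial measurement unit (IMU) and the body-frame positions of known landmarks. Geometric observers keep their estimates on a Lie group such as $SO(3)$ [2] or $SE_2(3)$ [3]. These groups are not contractible, so continuous error dynamics on them cannot be globally asymptotically stable [4].

One remedy is to reset the estimate. In the bias-free case, Wang and Tayebi [1, Theorem 1] obtain uniform global exponential stability with a hybrid observer on the nine-dimensional group $SE_2(3)$. The other remedy is to keep the dynamics continuous and add states [5]–[8]. For instance, the constant-gain observer of Shanbhag and Chang [7] estimates the navigation state and both IMU biases with 21 states, given a bound on the angular speed. This raises the question of how many extra states are needed to remove the resets from [1].

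The closest known lower bound is static: $SO(3)$ embeds in $\mathbb R^5$ but not in $\mathbb R^4$ [9]–[11]. It suggests five states for the attitude and six for the translation. However, $SO(3)\times\mathbb R^6$ is diffeomorphic to an open subset of $\mathbb R^9$, so an observer can mix the two. Moreover, its state space need not be Euclidean, and its state need not approach a function of the vehicle state.

The table gives the exact least orders. The estimate is required to depend on the observer state alone, as in [1], and the convergence properties are defined in Section II.

| IMU model | One bounded range | Every bounded range | Uniform global exponential |
|---|---|---|---|
| No bias | 9 | 10 | 11 |
| Gyro bias | 12 | 13 | 14 |
| Both biases | 15 | 16 | 17 |

With $n$ denoting the dimension of the estimated state, the contributions are as follows.

1) A continuous observer with fewer than $n+2$ states that recovers the attitude by a common time must, on some motion, make a relative error of at least 100% in the remaining variables. This happens even when those variables are initialized correctly.
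2) Uniform global exponential convergence is attained with $n+2$ states. This lowers the order in [7] from 21 to the optimal 17.
3) If large transients are accepted and a bound on the position is known, a smooth observer with no extra state converges from every initial condition. Dispensing with that knowledge costs exactly one state.

Section II states the problem and Section III gives the lower bounds. Sections IV and V give the matching observers. Proofs are in the Appendix.

## II. PRELIMINARY MATERIAL

### A. Notations

The Euclidean and Frobenius norms are written $\|\cdot\|$, and the spectral norm is $\|\cdot\|_2$. We write $x^\times y=x\times y$ and $E=[e_1\ e_2]\in\mathbb R^{3\times2}$. The closed ball of radius $\rho$ about the origin of $\mathbb R^k$ is $D_\rho$. Homology and cohomology have coefficients in $\mathbb Z_2$, and $\frown$ is the cap product.

If $A_0$ is Hurwitz, Gronwall's inequality gives $c,\mu>0$ such that, for all $\ell>0$, the solutions of $\dot w=(\ell A_0+\Delta(t))w$ satisfy

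$$\|w(t)\|\le c\,\|w(0)\|\exp\Big(-\mu\ell t+c\int_0^t\|\Delta\|_2\Big).\tag{1}$$

### B. Kinematics and Measurements

We use the model of [1]:

$$\dot R=R\omega^\times,\qquad \dot p=v,\qquad \dot v=\mathsf g+Ra,$$

$$\omega_y=\omega+b_\omega,\qquad a_y=a+b_a,\qquad y_i=R^\top(p_i-p).$$

The biases are constant, and the landmark positions $p_i$ are known. The origin is the weighted landmark center used in [1].

**Assumption 1.** Three of the landmarks are not collinear. The inputs $\omega$ and $a$ are continuous, and $\|\omega\|\le\Omega$ for a known $\Omega$.

The pose $(R,p)$ is then a smooth function of $y=(y_i)$, so it may appear in the observer dynamics. The state to be estimated is

$$x=(R,\xi)\in\mathcal X:=SO(3)\times\mathbb R^k,\qquad n:=k+3.$$

Here $\xi$ is $(p,v)$, $(p,v,b_\omega)$ or $(p,v,b_\omega,b_a)$, so that $k=6$, $9$ or $12$. A bias that is absent from $\xi$ is zero, as is its estimate, and its update equation is omitted.

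### C. Continuous Observers

**Definition 1.** A *continuous observer of order $N$* is a system

$$\dot z=F(t,z,y,\omega_y,a_y),\qquad z(0)=\mathcal I(x_0),\qquad \hat x=(\hat R,\hat\xi)=(h_R(z),h_\xi(z))$$

on a smooth $N$-dimensional manifold $Z$ without boundary. The field $F$ is continuous and locally Lipschitz in $z$. The maps $\mathcal I:\mathcal X\to Z$, $h_R:Z\to\mathbb R^{3\times3}$ and $h_\xi:Z\to\mathbb R^k$ are continuous. The point $x_0=(R_0,\xi_0)$ is the initial guess.

**Definition 2.** We consider three properties, each of which includes existence of the solutions concerned.

- **(P1)** *Convergence at range $\rho>0$:* $\hat x(t)-x(t)\to0$ uniformly over all motions with $\sup_t\|\xi(t)\|\le\rho$ and all guesses with $\|\xi_0\|\le\rho$.
- **(P2)** *Convergence at every range:* the same observer satisfies (P1) for every $\rho$.
- **(P3)** *Uniform global exponential convergence:* there are $\kappa,\lambda>0$ such that, for all motions and guesses,

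$$\|\hat x(t)-x(t)\|\le\kappa e^{-\lambda t}\|x_0-x(0)\|.\tag{2}$$

**Remark 1.** One may replace $(p,v)$ in $\xi$ by $(R^\top p,R^\top v)$. We call this the *body-frame convention*. The translational errors in [1] have norms $\|R^\top p-\hat R^\top\hat p\|$ and $\|R^\top v-\hat R^\top\hat v\|$. Thus [1, Theorem 1] establishes (2) in this convention, using nine states and resets. All results of Section III hold in both conventions, with the same proofs.

## III. LOWER BOUNDS ON THE OBSERVER ORDER

### A. Unavoidable Transients

For $(R,\xi_0)\in\mathcal X$, the *test motion* starting at $(R,\xi_0)$ has constant attitude and satisfies $\ddot p=-p$. Along it, $\xi(t)=\Psi_t\xi_0$ for an orthogonal matrix $\Psi_t$. On this motion the observer is started from the guess $(I_3,\xi_0)$, so only the attitude is guessed incorrectly.

We need the following lemma. Its proof adapts the idea of Hantzsche [9] and Hopf [10] of splitting the cohomology of a hypersurface between its two sides. For hypersurfaces of $\mathbb S^4$, the vanishing of cubes also follows from the known structure of their linking forms [12].

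**Lemma 1.** Let $W$ be an orientable smooth 4-manifold and $V\subset W$ an open set. Let $\alpha\in H^1(V)$ and $\gamma\in H_3(V)$. If $\gamma$ and $\alpha\frown\gamma$ both vanish in $H_*(W)$, then $\langle\alpha^3,\gamma\rangle=0$.

See Appendix A for the proof. Our main result follows.

**Theorem 1.** Consider a continuous observer of order $N$. Suppose that, for some $\rho,T>0$, its solutions exist on $[0,T]$ for all test motions with $\|\xi_0\|\le\rho$, and that

- (a) $\|\hat R(T)-R\|_2<1$ on all these motions;
- (b) $\|\hat\xi(t)-\xi(t)\|<\|\xi(t)\|$ for all $t\in[0,T]$ on those with $\|\xi_0\|=\rho$.

Then $N\ge n+2$.

*Proof.* See Appendix B.

**Corollary 1.** If a continuous observer of order $N\le n+1$ satisfies (2) on the test motions with $\|\xi_0\|\le\rho$, then $\kappa\ge\rho/(2\sqrt2)$. In particular, (P3) requires $N\ge n+2$.

*Proof.* The initial error is $\|I_3-R\|\le2\sqrt2$. Hence (a) holds for large $T$, and (b) holds if $2\sqrt2\,\kappa<\rho$. ∎

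**Remark 2.** Large accelerations are not responsible for the bound. The proof of Theorem 1 uses only the continuous dependence of the motions on their initial state, so it also applies with $\ddot p=0$. In that case $\|\xi(t)\|\ge\rho/(1+T)$ in (b), and (2) again implies (b) for large $\rho$.

**Remark 3.** Some restriction on direct feedthrough is necessary, since otherwise the measured pose could be returned unfiltered. Partial feedthrough does not lower the bound. Suppose that a continuous output $h(z,y)$ satisfies (2). Suppose also that, on test motions, replacing $y$ by a fixed $y^\circ$ changes $\hat R$ by at most $\theta$ in spectral norm and $\hat\xi$ by at most $\theta\|\xi\|+c_0$, with constants $\theta<1$ and $c_0$. Then $h(\cdot,y^\circ)$ satisfies (a) and (b) for large $T$ and $\rho$.

### B. Bounded Motions

Without a uniform bound on the transient, weaker restrictions remain.

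**Theorem 2.** A continuous observer satisfying (P1) for some $\rho>0$ has order $N\ge n$. One satisfying (P2) has order $N\ge n+1$.

*Proof.* See Appendix C.

## IV. OBSERVER DESIGN FOR UNIFORM CONVERGENCE

To attain Corollary 1, we combine the observer structure of [6], [7] with the five-parameter representation of rotations [10], [11], [13]:

$$\iota(R)=\frac{(R_{21},R_{31},R_{12},R_{22},R_{32})}{\sqrt2-R_{11}}\in\mathbb R^5.$$

This is a stereographic projection of $(Re_1,Re_2)/\sqrt2\in\mathbb S^5$. For $\zeta\in\mathbb R^5$, define $r_1,r_2\in\mathbb R^3$ and $\Lambda$ by

$$(r_1,r_2)=\sqrt2\,\frac{(\|\zeta\|^2-1,\ 2\zeta)}{\|\zeta\|^2+1},\qquad \Lambda(\zeta)=[\,r_1\ \ r_2\ \ r_1\times r_2\,].$$

The map $\Lambda$ is smooth and globally Lipschitz, and $\Lambda(\iota(R))=R$. Define $J(R)\in\mathbb R^{5\times3}$ by $\frac{d}{dt}\iota(R)=J(R)\omega$. Consider the observer

$$\begin{aligned}
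\dot\zeta&=J(R)(\omega_y-\hat b_\omega)-k_R(\zeta-\iota(R)),\\
\dot{\hat b}_\omega&=k_\omega J(R)^\top(\zeta-\iota(R)),\\
\dot{\hat p}&=\hat v-3\ell(\hat p-p),\\
\dot{\hat v}&=\mathsf g+R(a_y-\hat b_a)-3\ell^2(\hat p-p),\\
\dot{\hat b}_a&=\ell^3R^\top(\hat p-p),
\end{aligned}\tag{3}$$

with $\hat R=\Lambda(\zeta)$, $\zeta(0)=\iota(R_0)$ and $\hat\xi(0)=\xi_0$. Its order is $k+5=n+2$.

**Theorem 3.** Let Assumption 1 hold, let $k_R,k_\omega>0$, and let $\ell$ be sufficiently large in terms of $\Omega$. Then (3) satisfies (P3), and its error converges exponentially from every initial state in $\mathbb R^{n+2}$. In the bias-free case, any $\ell>0$ is allowed and no bound on $\omega$ is needed.

*Proof.* See Appendix D.

**Remark 4.** For the bias-free case in the body-frame convention, replace the translational equations of (3) by

$$\dot{\hat q}=-\omega^\times\hat q+\hat u-3\ell(\hat q-R^\top p),\qquad
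\dot{\hat u}=-\omega^\times\hat u+R^\top\mathsf g+a-3\ell^2(\hat q-R^\top p).$$

Then $(R\hat q,R\hat u)$ obeys the original equations, so (P3) holds with $\hat\xi=(\hat q,\hat u)$. The guarantee that [1, Theorem 1] obtains with nine states thus requires exactly eleven without resets.

Resets cannot save more. Indeed, (2) with $t=0$ and $x_0=x(0)$ forces the continuous map $\mathcal I$ to be injective, so $N\ge n$ by invariance of domain.

## V. OBSERVER DESIGN FOR BOUNDED MOTIONS

We now store the whole pose in a $3\times2$ matrix. Its orthonormal polar factor holds the attitude, and its symmetric factor holds the position.

Let $S$ be a linear isometry from $\mathbb R^3$ onto the symmetric $2\times2$ matrices. Then $L(\theta,d)=\theta^\times E+ES(d)$ is a linear isomorphism from $\mathbb R^6$ onto $\mathbb R^{3\times2}$. For a scale $s>0$ and a state $\zeta\in\mathbb R^{3\times2}$, set

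$$P=I_2+S(p)/s,\qquad \epsilon=(\epsilon_R,\epsilon_p)=L^{-1}(R^\top\zeta-EP).$$

Consider the observer

$$\begin{aligned}
\dot\zeta&=R(\omega_y-\hat b_\omega)^\times EP+RE\,S\big(\hat v/s-\dot s\,p/s^2\big)-3\ell(\zeta-REP),\\
\dot{\hat b}_\omega&=\ell^2\epsilon_R,\\
\dot{\hat v}&=\mathsf g+R(a_y-\hat b_a)-3\ell^2s\,\epsilon_p,\\
\dot{\hat b}_a&=\ell^3s\,R^\top\epsilon_p.
\end{aligned}\tag{4}$$

Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. With $G=\zeta^\top\zeta$ and $[r_1\ r_2]=\zeta G^{-1/2}$, the pose estimate is

$$\hat R=\phi(32\det G)\,[\,r_1\ \ r_2\ \ r_1\times r_2\,],\qquad
\hat p=\phi(32\det G)\,s\,S^{-1}(G^{1/2}-I_2).\tag{5}$$

Both expressions extend smoothly by zero to singular $G$. We initialize $\zeta(0)=R_0E(I_2+S(p_0)/s(0))$ and take the velocity and bias estimates from the guess.

**Theorem 4.** Let Assumption 1 hold. There is an absolute constant $\delta\in(0,\frac12]$ such that the following statements hold for $\ell$ sufficiently large in terms of $\Omega$.

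1) With the constant scale $s=\rho/\delta$, the observer (4)–(5) has order $n$ and satisfies (P1). Its error converges exponentially from every initial state, on every motion with $\sup_t\|p\|\le\rho$.

2) Let $s\in(0,\infty)$ be an additional state, with

$$\dot s=\frac{3+\|\hat v\|^2}{\delta}\,\phi\Big(\frac{\|p\|}{\delta s}\Big),\qquad s(0)=\frac{\sqrt{1+\|p_0\|^2}}{\delta}.\tag{6}$$

Then the observer has order $n+1$ and satisfies (P2). From every initial state, and on every motion with bounded position, $s$ stays bounded and the error converges exponentially.

*Proof.* See Appendix E.

**Remark 5.** The first statement gives a smooth, globally convergent bias-free observer on $\mathbb R^9$ for any prescribed workspace. Hence Corollary 1 cannot be obtained by counting attitude and translation states separately. Theorem 1 shows that the resulting mixing must produce large transients.

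## VI. CONCLUSIONS

For observers whose estimate depends on their state alone, the least order without resets is $n$, $n+1$ or $n+2$, according to the uniformity required. The uniform guarantee of the bias-free hybrid observer in [1] can be kept without resets at a cost of exactly two states. The constructions serve to establish these counts, and their performance under noise has not been studied. It would also be useful to know the least order of observers required to respect the symmetries of the model.

## APPENDIX

We use the following standard facts [14]–[16].

- **(T1)** If $C$ is closed in an $N$-manifold $U$, then $H_j(U,U\setminus C)=0$ for $j>N$. Restriction to points identifies $H_N(U,U\setminus C)$ with the locally constant, compactly supported functions $C\to\mathbb Z_2$ [14, Theorem VI.7.8].
- **(T2)** Let $0$ be a regular value of a smooth map $f:Z\to\mathbb R^k$, and let $W=f^{-1}(0)$. For each open $O\subset Z$ there is a Thom isomorphism $\tau_O:H_{j+k}(O,O\setminus W)\to H_j(O\cap W)$. It commutes with inclusions and with cap products by classes of $H^*(O)$. For $j=0$, one has $\langle1,\tau_O\sigma\rangle=f_*\sigma\in H_k(\mathbb R^k,\mathbb R^k\setminus0)=\mathbb Z_2$.
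- **(T3)** If $A$ is a compact 4-manifold with $\partial A=Y\sqcup Y'$, then $\beta\mapsto\beta\frown[A]$ is an isomorphism $H^1(A,Y')\to H_3(A,Y)$ [15, Theorem 3.43]. Moreover, $\partial(\beta\frown[A])=\beta|_Y\frown[Y]$.
- **(T4)** On a closed orientable 3-manifold, degree-one classes satisfy $\beta_1^2\beta_2+\beta_1\beta_2^2=\mathrm{Sq}^1(\beta_1\beta_2)=0$, by Wu's formula.
- **(T5)** $H^*(SO(3))=\mathbb Z_2[\alpha_0]/(\alpha_0^4)$. The generators $m_j\in H_j(SO(3))$ satisfy $\alpha_0\frown m_j=m_{j-1}$ for $j=1,2,3$.

### A. Proof of Lemma 1

We first represent $\gamma$ by a hypersurface. Since $\gamma$ vanishes in $W$, it is the boundary of a class $\Gamma\in H_4(W,V)$. By (T1), $\Gamma$ corresponds to the indicator function of a compact set $C$ that is open and closed in $W\setminus V$.

Choose a smooth compactly supported function on $W$ that equals $1$ on $C$ and $0$ on the rest of $W\setminus V$. Let $B$ be its superlevel set at a regular value in $(0,1)$. Then $Y=\partial B$ is a closed orientable 3-manifold contained in $V$. By (T1), the pair $(B,Y)$ represents $\Gamma$, so $Y$ represents $\gamma$.

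The class $\alpha|_Y\frown[Y]$ vanishes in $W$. It therefore vanishes in some compact 4-dimensional submanifold $W'$ containing $B$ in its interior. Put $A=W'\setminus\operatorname{int}B$. The class is then the boundary of an element of

$$H_3(W',Y)=H_3(A,Y)\oplus H_3(B,Y).$$

By (T3) and Poincaré duality on $Y$,

$$\alpha|_Y=\alpha_A|_Y+\alpha_B|_Y,\qquad \alpha_A\in H^1(A,\partial W'),\quad \alpha_B\in H^1(B).$$

Since $Y$ bounds $B$, we have $\langle\alpha_B^3,[Y]\rangle=0$. Since $Y$ is homologous in $A$ to $\partial W'$, where $\alpha_A$ vanishes, we also have $\langle\alpha_A^3,[Y]\rangle=0$. Expanding the cube on $Y$ and applying (T4) gives

$$\langle\alpha^3,\gamma\rangle=\langle\alpha_A^2\alpha_B+\alpha_A\alpha_B^2,[Y]\rangle=0.\qquad∎$$

### B. Proof of Theorem 1

Let $K_\rho=SO(3)\times D_\rho$. For $(R,\xi_0)\in K_\rho$, let $\Phi_t(R,\xi_0)\in Z$ be the observer state at time $t$ on the corresponding test motion. This map is jointly continuous, and $\Phi_0$ does not depend on $R$.

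Suppose that $N\le n+1=k+4$. We make three reductions, each of which preserves (a), (b) and these properties of $\Phi$.

1) Multiplying $Z$ by a Euclidean space, we may assume $N=k+4$.
2) Since $D_\rho$ is simply connected, $\Phi_0$ has a lift to the orientation cover of $Z$ that is independent of $R$. The homotopy $\Phi_t$ lifts with it. We may therefore assume that $Z$ is orientable.
3) Condition (b) is a strict inequality on a compact set. By smooth approximation and Sard's theorem, we may assume that $h_\xi$ is smooth and has $0$ as a regular value.

The set $W=h_\xi^{-1}(0)$ is now an orientable 4-manifold. By (b), the maps

$$\Phi_t:(K_\rho,\partial K_\rho)\to(Z,Z\setminus W),\qquad 0\le t\le T,\tag{7}$$

form a homotopy of pairs.

Let $U=\{z:\det h_R(z)>0\}$, and let $r:U\to SO(3)$ be the orthogonal polar factor of $h_R$. By (a), every matrix on the segment from $R$ to $\hat R(T)$ has positive determinant. Thus $\Phi_T(K_\rho)\subset U$, and $r\circ\Phi_T$ is homotopic to the projection onto $SO(3)$.

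Set $V=U\cap W$, $\alpha=(r^*\alpha_0)|_V$ and

$$\gamma_j=\tau_U\,\Phi_{T*}(m_j\times[D_\rho])\in H_j(V),\qquad j=0,1,2,3,$$

where $[D_\rho]$ is the relative fundamental class. By (T2), (T5) and naturality of the cap product,

$$\alpha\frown\gamma_j=\gamma_{j-1},\qquad j=1,2,3.\tag{8}$$

By (7), the image of $\gamma_j$ in $H_j(W)$ is $\tau_Z\Phi_{0*}(m_j\times[D_\rho])$. The map $\Phi_0$ factors through $(D_\rho,\partial D_\rho)$, whose homology vanishes above degree $k$. Hence $\gamma_3$ and $\gamma_2=\alpha\frown\gamma_3$ vanish in $W$. Lemma 1 gives $\langle\alpha^3,\gamma_3\rangle=0$.

On the other hand, (8) gives $\langle\alpha^3,\gamma_3\rangle=\langle1,\gamma_0\rangle$. By (T2) and (7), this is the mod 2 degree at $0$ of the map $\xi_0\mapsto h_\xi(\Phi_0(I_3,\xi_0))$ on $D_\rho$. By (b) at $t=0$, the straight homotopy from this map to the identity avoids $0$ on $\partial D_\rho$. The degree is therefore $1$, a contradiction. ∎

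### C. Proof of Theorem 2

Define $\Phi_t$, $K_\rho$, $U$ and $r$ as in Appendix B, without the reductions. Put $\bar h=(r,h_\xi):U\to\mathcal X$ and $C=\bar h^{-1}(I_3,0)$.

Assume (P1), and take $t$ so large that the estimation error is below $\min\{1,\rho\}$ on $K_\rho$. Then $\Phi_t$ maps $(K_\rho,\partial K_\rho)$ into $(U,U\setminus C)$. As a map into $(\mathcal X,\mathcal X\setminus\{(I_3,0)\})$, the composition $\bar h\circ\Phi_t$ is homotopic to the embedding $(R,\xi_0)\mapsto(R,\Psi_t\xi_0)$. Hence

$$\Phi_{t*}[K_\rho]\ne0\quad\text{in }H_n(U,U\setminus C),\tag{9}$$

and (T1) gives $N\ge n$.

Now assume (P2) and $N=n$. Replace $Z$ by the component containing the image of $\Phi$. Let $T_\rho$ be a time from which the error stays below $1$ on $K_\rho$. For $z\in Z$, choose $\rho>\|h_\xi(z)\|+1$ and $t\ge T_\rho$. Then $z\notin\Phi_t(\partial K_\rho)$, so the mod 2 degree $d(z)$ of $\Phi_t|_{K_\rho}$ at $z$ is defined.

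By homotopy invariance, $d(z)$ does not depend on $t\ge T_\rho$. It does not depend on $\rho$ either: for $\rho'>\rho$ and $t\ge T_{\rho'}$, no point with $\rho\le\|\xi_0\|\le\rho'$ maps to $z$. Since the degree is locally constant, $d$ is constant on $Z$. By (9) with $\rho=2$ and (T1), it equals $1$ at some point of $C$, and hence everywhere.

Each $z\in Z$ therefore lies in $\Phi_t(K_\rho)$ for a fixed $\rho$ and all large $t$. Uniform convergence gives $h_R(z)\in SO(3)$, so $U=Z$. The maps $R\mapsto r(\Phi_t(R,0))$ then join a constant map to a map homotopic to the identity of $SO(3)$. This contradicts (T5). ∎

### D. Proof of Theorem 3

A tilde denotes an estimate minus the true value. With $e=\zeta-\iota(R)$,

$$\dot e=-k_Re-J\tilde b_\omega,\qquad \dot{\tilde b}_\omega=k_\omega J^\top e.$$

Since $\Lambda\circ\iota$ is the identity, $J$ has rank three. By compactness, $J$ is bounded and $J^\top J$ is uniformly positive definite. Also, $\|\dot J\|$ is bounded by a constant times $\Omega$. For

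$$\mathcal L=\|e\|^2+\|\tilde b_\omega\|^2/k_\omega+\varepsilon\,e^\top J\tilde b_\omega,$$

we obtain

$$\dot{\mathcal L}=-2k_R\|e\|^2-\varepsilon\|J\tilde b_\omega\|^2+\varepsilon k_\omega\|J^\top e\|^2+\varepsilon\,e^\top(\dot J-k_RJ)\tilde b_\omega.$$

For small $\varepsilon>0$, the quadratic forms $\mathcal L$ and $-\dot{\mathcal L}$ are uniformly positive definite. Thus $(e,\tilde b_\omega)$ decays exponentially, with constants depending only on the gains and $\Omega$. Without a gyro bias, simply $\dot e=-k_Re$.

Next, $w=(\tilde p,\ \tilde v/\ell,\ -R\tilde b_a/\ell^2)$ satisfies

$$\dot w=\ell\,(A_p\otimes I_3)w+\big(0,\ 0,\ (R\omega)^\times w_3\big),\qquad
A_p=\begin{bmatrix}-3&1&0\\-3&0&1\\-1&0&0\end{bmatrix}.$$

All eigenvalues of $A_p$ equal $-1$, so (1) gives uniform exponential decay when $\mu\ell>c\,\Omega$. Without an accelerometer bias, only the upper left $2\times2$ block of $A_p$ remains. This block is Hurwitz, and the term involving $\omega$ disappears.

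Since $\iota$ and $\Lambda$ are Lipschitz, these bounds imply (2). ∎

### E. Proof of Theorem 4

Differentiating $L\epsilon=R^\top(\zeta-REP)$ along (4) gives

$$\dot\epsilon=-3\ell\epsilon+(-\tilde b_\omega,\ \tilde v/s)-L^{-1}\big(\omega^\times L\epsilon+\tilde b_\omega^\times ES(p)/s\big).$$

Set

$$w=\Big(\epsilon_R,\ -\frac{\tilde b_\omega}{\ell},\ \epsilon_p,\ \frac{\tilde v}{\ell s},\ -\frac{R\tilde b_a}{\ell^2s}\Big).$$

Then $\dot w=(\ell A_0+\Delta)w$, where, for an absolute constant $c_1$,

$$A_0=\operatorname{blkdiag}\left(\begin{bmatrix}-3&1\\-1&0\end{bmatrix},A_p\right)\otimes I_3,\qquad
\|\Delta\|_2\le c_1\Big(\Omega+\ell\,\frac{\|p\|}{s}+\frac{\dot s}{s}\Big).$$

The matrix $A_0$ is Hurwitz, and it remains so when the components of absent biases are deleted. Take $c,\mu$ in (1) valid for all three models. Choose $\delta\le\frac12$ with $cc_1\delta\le\mu/4$, and $\ell>0$ with $cc_1\Omega\le\mu\ell/4$.

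Consider a motion with $\sup_t\|p\|\le\rho$. In both cases of the theorem, $s$ is nondecreasing and

$$s\le\bar s:=\max\{s(0),\,2\rho/\delta\}.$$

Let $t_b$ be the total time during which $\|p\|>\delta s$. In case 1, $t_b=0$. In case 2, $\dot s\ge3/\delta$ at those times, so $t_b\le\delta\bar s/3$. Inequality (1) gives

$$\|w(t)\|\le c\,\exp\Big[cc_1\Big(\frac{\ell\rho\,t_b}{s(0)}+\log\frac{\bar s}{s(0)}\Big)\Big]\,e^{-\mu\ell t/2}\,\|w(0)\|.\tag{10}$$

In particular, solutions exist for all time. Moreover, $\|\tilde v\|\le1$ after a time $t_1$ determined by (10) and $\bar s$.

In case 2, whenever $t\ge t_1$ and $\|p\|\ge\delta s$, equation (6) gives

$$\frac{d}{dt}\big(\|p\|-\delta s\big)\le\|\hat v\|+1-3-\|\hat v\|^2\le-1.$$

Hence $\|p\|\le\delta s$ for all $t\ge t_1+\rho$. In case 1 this holds from the start.

From then on, $\frac12I_2\le P\le\frac32I_2$. The matrix $REP$ therefore stays in a fixed compact set on which $32\det G\ge2$. Near this set the cutoff in (5) equals one and the polar factors are Lipschitz. At $\zeta=REP$, formula (5) returns $(R,p)$. Since $\|\zeta-REP\|=\|L\epsilon\|$ and $s\le\bar s$, inequality (10) gives exponential convergence of the whole estimate.

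For the motions and guesses in (P1), the quantities $\|w(0)\|$, $s(0)$ and $1/s(0)$ are uniformly bounded. The convergence is therefore uniform, which proves (P1) in case 1 and (P2) in case 2. ∎
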